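# One-Sided Anti-Cycling Pivoting Rules and Oriented Matroids

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Magnanti and Orlin showed that the choice of entering variables alone can keep the simplex method from cycling. Their rule, like the lexicographic rule for exiting variables, compares ratios of tableau entries. We show in two senses that such one-sided rules have no combinatorial counterpart. First, we construct an oriented matroid program and an initial basis from which a fixed way of breaking ties keeps every entering rule pivoting forever. Second, for ordinary linear programs, consider any deterministic one-sided rule that reads only the tableaux it visits, through their signs or to a fixed relative precision. It can be made to return to an earlier basis, and it cycles if it has no memory. The examples for entering rules have zero right-hand side and four nonbasic variables. For such programs with three nonbasic variables, a sign rule with memory suffices.

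---

A simplex pivot involves two choices, and an anti-cycling rule may restrict either or both. The lexicographic method (Charnes [1952]) restricts only the exiting variable. The parametric rules of Magnanti and Orlin [1988] restrict only the entering variable. We call such rules *one-sided*. Both compare ratios. The least-index rule of Bland [1977a] needs only the signs of the tableau, but it restricts both choices. Magnanti and Orlin remark that parametrics appear to be indispensable to their result. Are they? That is, can a one-sided anti-cycling rule be combinatorial, as the rule of Cunningham [1976] is for networks?

In this note, we answer the question negatively under both usual meanings of "combinatorial." The first is validity for oriented matroid programs, for which finite simplex methods do exist (Bland [1977b]). We give a program with 24 variables on which no entering rule can force termination, even if it knows the whole program, remembers the past and randomizes (Proposition 3). The second is dependence only on the signs of the tableaux visited. We give linear programs with 28 variables on which every deterministic one-sided rule of this kind can be made to repeat a basis. This remains true if the rule reads each entry to any fixed number of significant digits (Proposition 4, Remark 3 and the Corollary). For entering rules, both failures occur at an optimal vertex, during the search for an optimal basis.

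The closest earlier results are those of Fukuda [1982] and of Edmonds and Mandel (Mandel [1982]), who found cycles of nondegenerate pivots in oriented matroids. Knauer and Marc [2023] refuted Mandel's conjecture that one can always adjoin a generic element with respect to which no such cycles occur. These results obstruct the parametric proof, but they do not exclude other entering rules. Indeed, a nondegenerate program has no ties, so any finite simplex method solves it by its entering choices alone. Recent anti-stalling rules (Kukharenko and Sanità [2023], Black, Kafer and Sanità [2026]) restrict both choices. The lower bounds of Disser, Loho, Maat and Mosis [2026] for rules with limited information concern long paths rather than cycles.

Our constructions use four copies of a small configuration, placed so that a rule that escapes from one copy falls into another. Black and Xue [2026] likewise combine rotated copies of one example, in order to make all coherent monotone paths long. The six-step cycle in our first construction is adapted from the complementarity example of Stickney and Watson [1978]. We insert it by a form of local perturbation (see Björner et al. [1999, Section 7.3]).

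## Pivoting at a Single Vertex

Let $E$ be a finite family of row vectors spanning $R^d$, let $u$ be a further vector, and consider the problem

$$\text{minimize } -uy \quad\text{subject to}\quad x_e=ey\ge 0\quad (e\in E). \tag{P}$$

Eliminating $y$ gives a program in standard form with $|E|$ variables and zero right-hand side. Its sets $N$ of nonbasic variables are the bases of $R^d$ contained in $E$. Up to sign, the tableau lists the coefficients of $u$ and of each $e$ in terms of $N$. An element of $N$ is *eligible* to enter if its coefficient in $u$ is positive, and $N$ is optimal if no element is eligible.

Call a set $F$ of $d-1$ elements a *frame* if $F+u$ is a basis of $R^d$. Let $\ell_F$ be the linear function that vanishes on $F$ and has $\ell_F(u)=1$. We say that $e$ *blocks* $F$ if $\ell_F(e)<0$. When $j$ enters, the variables that tie in the ratio test are those that block $N-j$. We leave the ties to an opponent, so the simplex method takes the following form.

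```
while N is not optimal do
begin
    the entering rule selects an eligible j in N;  let F = N - j;
    if no element blocks F then quit (P is unbounded);
    else the opponent selects an f that blocks F;  let N = F + f;
end.
```

The element $f$ is never eligible in $F+f$.

Let $\chi$ denote the sign of the determinant. Then $j$ is eligible when $\chi(F,j)=\chi(F,u)$, and $f$ blocks $F$ when $\chi(F,f)=-\chi(F,u)$. The procedure therefore makes sense for the chirotope $\chi$ of any oriented matroid of rank $d$ on $E+u$. This is oriented matroid programming with zero right-hand side.

For now, we work with real vectors. A vector *lies under* a frame $G$ if all its coefficients in terms of $G+u$ are positive.

**PROPOSITION 1.** Let $F\ne G$ be frames such that each element of $F$ belongs to $G$ or lies under $G$. Then some $g\in G$ blocks $F$, and $F+g$ is not optimal.

PROOF. Some $e\in F$ has the form $\sum_{g\in G}\mu_g g+\nu u$ with positive coefficients. Since $0=\ell_F(e)=\sum\mu_g\ell_F(g)+\nu$, some $\ell_F(g)$ is negative. The function $\ell_G$ is nonnegative on $F+g$ and positive at $u$. Hence $u$ is not a nonpositive combination of $F+g$. ∎

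Whichever element enters next, the new frame either equals $G$ or again satisfies the hypothesis. The opponent can thus keep the method pivoting within $F\cup G$, either forever or until the frame is $G$. We call this a *transfer to $G$*.

Now let $d=4$ and $u=(1,1,1,1)$, and fix $\gamma>0$. For distinct $\alpha,i\in\{1,2,3,4\}$, let $a^\alpha_i$ be the vector with $0$ in position $\alpha$, with $-(2+\gamma)$ in position $i$, and with $1$ in the other two positions. Let $A_\alpha=\{a^\alpha_i:i\ne\alpha\}$.

**REMARK 1.** Each $A_\beta$ is a frame. If $x$ is not a multiple of $u$, and $x_\beta$ is positive and is a largest coordinate of $x$, then $x$ lies under $A_\beta$.

PROOF. Every $x\in R^4$ equals $x_\beta u+\sum_{i\ne\beta}\mu_i a^\beta_i$, where

$$(3+\gamma)\mu_i=(x_\beta-x_i)+\gamma^{-1}\sum_j(x_\beta-x_j).\qquad ∎$$

In particular, $a_i^\alpha$ lies under $A_\beta$ for $\beta\notin\{\alpha,i\}$, and $-a_i^\alpha$ lies under $A_i$. These relations survive small perturbations of all the vectors.

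Both examples have four *groups*. Group $\alpha$ contains six elements $a^\alpha_i,b^\alpha_i$ $(i\neq\alpha)$, three of which form a frame $G_\alpha$ close to $A_\alpha$. We shall arrange that

$$a_i^\alpha\text{ and }b_i^\alpha\text{ lie under }G_\beta\text{ whenever }\beta\notin\{\alpha,i\}. \tag{1}$$

Consequently, *if a frame drawn from these six elements omits the subscript $k\ne\alpha$, then the opponent can start a transfer to $G_k$.* When discussing one group, we renumber so that $\alpha=4$ and drop the superscript.

## An Application to Oriented Matroids

Take $\gamma=1$. In each group, with subscripts read modulo 3, let

$$b_i=a_i+t\,a_{i+1}+t^3a_{i+2},\qquad G_\alpha=\{b_1,a_2,a_3\},$$

where $0<t<1$ is small enough for (1) to hold.

The minors of the circulant matrix with first row $(1,r,s)$ are, up to fixed signs,

$$1,\quad r,\quad s,\quad 1-rs,\quad r^2-s,\quad r-s^2,\quad 1+r^3+s^3-3rs. \tag{2}$$

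All of these are positive for $(r,s)=(t,t^3)$. Thus each group spans a hyperplane, and any three of its vectors are independent. Apply to each group its own generic linear map close to the identity, and keep the same names. Then (1) still holds, and four members of $E+u$ are dependent only if they all belong to one group.

To orient these dependent quadruples, we use a second model of each group:

$$\bar a_i=a_i,\qquad \bar b_i=a_i+2a_{i+1}+\tfrac14a_{i+2}-u .$$

The numbers (2) are also positive for $(r,s)=(2,\frac14)$. Therefore, for any three elements $e,f,g$ of a group,

$$\operatorname{sign}\det(\bar e,\bar f,\bar g,u)=\operatorname{sign}\det(e,f,g,u)\ne0. \tag{3}$$

In the barred model, the function $\ell_F$ for $F=\{b_1,a_2,a_3\}$ has the values $(1,0,0)$ on $(a_1,a_2,a_3)$, and so has the value $-\frac34$ at $\bar b_2$. For $F=\{b_1,b_2,a_3\}$, its values on $(a_1,a_2,a_3)$ are $(-2,\frac32,0)$. By symmetry, in the barred model,

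$$b_{i+1}\text{ blocks }\{b_i,a_{i+1},a_{i+2}\},\qquad a_i\text{ blocks }\{b_i,b_{i+1},a_{i+2}\}. \tag{4}$$

Moreover, the linear function equal to 1 at $a_1,a_2,a_3,u$ is positive on all six barred vectors. Hence no nonbasic set formed from them is optimal.

Add small generic multiples of $u$ to the barred vectors. This preserves (3), (4) and the last observation, and it makes any four barred vectors of a group independent. For an ordered quadruple $Q$ from $E+u$, define

$$\chi(Q)=\begin{cases}\operatorname{sign}\det\bar Q&\text{if $Q$ is contained in one group,}\\ \operatorname{sign}\det Q&\text{otherwise.}\end{cases}$$

**PROPOSITION 2.** $\chi$ is the chirotope of a uniform oriented matroid of rank 4.

PROOF. An alternating sign function that is nonzero on all quadruples of distinct elements is a chirotope if and only if it satisfies the three-term Grassmann–Plücker conditions (Björner et al. [1999, Theorem 3.6.2]). Each condition involves six elements and holds for real vectors. It therefore suffices to realize the restriction of $\chi$ to each six-element set $J$.

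If no group has four elements in $J$, the unbarred vectors are a realization. If $J$ is a group, the barred vectors are one. Otherwise exactly one group meets $J$ in four or five elements. Let $S$ be a five-element subset of that group containing them. We shall find numbers $h_e$ such that the vectors $e+h_eu$ $(e\in S)$ realize $\chi$ on $S$. Multiplying $h$ by a small positive number then preserves the signs of all other quadruples in $J$, and so completes the proof.

For $f\in S$, fix an order on $S-f$. Expansion of the determinant gives

$$\chi(S-f)\,\det(e+h_eu:e\in S-f)=r_f\cdot h ,$$

where the entry of $r_f$ in position $f$ is zero and the other four entries are, up to sign, determinants of the kind in (3). The left side vanishes when $h$ is the restriction of a linear function on the hyperplane of the group. Hence the five vectors $r_f$ lie in a plane, and their zero patterns show that they are pairwise independent.

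Write $\bar e=e^\circ+\bar h_eu$ with $e^\circ$ in the same hyperplane. The vectors $e^\circ$ give coplanar vectors $\bar r_f$ in the same way. By (3), $\bar r_f$ has the sign pattern of $r_f$. By the definition of $\chi$, we have $\bar r_f\cdot\bar h>0$ for all $f$.

Suppose that no $h$ satisfies $r_f\cdot h>0$ for all $f$. By the theorems of Gordan and Carathéodory, there is then a relation

$$\lambda_er_e+\lambda_fr_f+\lambda_gr_g=0$$

with positive coefficients. In any nontrivial relation among these three vectors, position $e$ determines the sign of $\lambda_f/\lambda_g$ from the sign patterns alone, and position $f$ determines the sign of $\lambda_e/\lambda_g$. Thus $\bar r_e,\bar r_f,\bar r_g$ also satisfy a relation with positive coefficients. Multiplying it by $\bar h$ gives a contradiction. ∎

**PROPOSITION 3.** The program defined by $\chi$ has 24 variables, four of them nonbasic. There are an initial basis and a tie-breaking rule, depending only on the current frame, such that the simplex method never terminates, however the entering variables are chosen.

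PROOF. Call the six frames of each group that appear in (4) *ring frames*. They include $G_\alpha$. Let $\mathcal F$ consist of the ring frames, together with every frame whose elements, for some $\beta$, all belong to $G_\beta$ or lie under it. For each $F\in\mathcal F$, we specify a blocking element $f$ such that $F+f$ is not optimal and every entering choice leads back into $\mathcal F$.

If $F$ is a ring frame, take $f$ from (4). By (3), $\chi$ agrees with the barred model on the group together with $u$. So $f$ blocks $F$, and $F+f$ is not optimal. If the entering element has the same subscript as $f$, the new frame is a ring frame. Otherwise the new frame omits a subscript, and it belongs to $\mathcal F$ by (1).

If $F$ is not a ring frame, fix a suitable $\beta$ and take $f\in G_\beta$ from Proposition 1. No element of group $\beta$ lies under $G_\beta$, so $F+f$ meets more than one group. Blocking by $f$ and eligibility in $F+f$ depend only on the quadruple $F+f$ and on quadruples containing $u$. On these, $\chi$ is the sign of the unbarred determinant. Hence Proposition 1 applies, and the new frame is in $\mathcal F$.

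Any of the sets $F+f$ can serve as the initial nonbasic set. ∎

The vertex is optimal. Before perturbation, the independent vectors $a^1_2,a^2_1,a^3_4,a^4_3$ sum to $-\gamma u$, so they form an optimal nonbasic set, which the method is never allowed to reach. This feature of the example cannot be avoided.

**REMARK 2.** If an oriented matroid program P has an unblocked frame, then some entering rule reaches one however ties are broken.

PROOF. By orthogonality, no nonbasic set is optimal. We use induction on $|E|$; the case $d=1$ is immediate. Let $e$ belong to an unblocked frame. If $e$ is nonbasic, keep it so and use the rule for the contraction by $e$. If $e$ is basic, use the rule for the deletion of $e$, which has an unblocked frame by conformal decomposition. Eventually either the frame is unblocked in P, or $e$ exits and the first case applies. ∎

## An Application to Linear Programs

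For real vectors, the theorem of Magnanti and Orlin excludes a family like $\mathcal F$. The opponent can, however, conceal which choice is the right one.

Let $0<\varepsilon<1$. An *$\varepsilon$-reading* of a tableau is obtained by multiplying each entry by a factor in $[1-\varepsilon,1+\varepsilon]$, chosen by the opponent. An *$\varepsilon$-rule* is a deterministic rule whose choice depends only on the bases visited so far and on an $\varepsilon$-reading of each of their tableaux. It is *memoryless* if it uses only the current basis and reading. Readings show all signs exactly, so a rule that uses only indices and the signs of visited tableaux is an $\varepsilon$-rule for every $\varepsilon$. We do not allow trial pivots, since these amount to exact comparisons of ratios.

**PROPOSITION 4.** For each $\varepsilon$, there are sixteen rational programs P, with 28 variables, four of them nonbasic, and with a common initial basis, such that every entering $\varepsilon$-rule can be made to repeat a basis on one of them. If the rule is memoryless, it can be made to cycle.

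PROOF. Choose a rational $\gamma>0$ that is small relative to $\varepsilon$. In each group, let $G_\alpha=\{a_1,a_2,a_3\}$ and

$$b_1=a_1-t^2u,\qquad b_k=a_1+a_2+a_3+2\gamma a_k-tu\quad(k=2,3).$$

At $t=0$, the largest coordinate of $b_k$ is $\gamma$, and it occurs in both positions other than $k$ and $4$. By Remark 1, (1) holds and $-b_1$ lies under $G_1$ if $t>0$ is small.

Perturb these 24 vectors slightly, so that they are rational and any four of the 25 vectors, including $u$, are independent. We call these 25 vectors *fixed*. For a sufficiently small perturbation,

$$b_k=p_kb_1+n_k-q_ku\qquad(k=2,3),$$

where $p_k,q_k>0$ and $n_k$ is a combination of $a_2$ and $a_3$ with both coefficients in $[1-\gamma,1+3\gamma]$.

Each group receives a seventh element

$$v=-b_1+\eta\,n_k-\eta^2u. \tag{5}$$

Here $k=k_\alpha\in\{2,3\}$ is a parameter of the group, and the four parameters give the sixteen programs. The rational number $\eta>0$ is chosen last. In particular, it is so small that $\eta<q_k$ and $v$ lies under $G_1$.

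We begin with $N=G_4+b_1$. The opponent leaves each parameter *undecided* until the following steps decide it.

(i) At the frame $G_\alpha$, the element $b_1$ exits. Then $a_1$ is eligible. If it enters, go to (ii). If another element enters, the new frame omits a subscript. Decide $k_\alpha=2$ and start a transfer.

(ii) At the frame $\{b_1,a_2,a_3\}$, the element $v$ exits. By (5), for either value of the parameter, $v$ blocks this frame and the eligible elements are $a_2$ and $a_3$. Let $a_k$ be the one that the rule leaves nonbasic. Decide $k_\alpha=k$ and go to (iii).

(iii) At the frame $\{b_1,a_k,v\}$, the element $b_k$ exits. Since

$$(q_k-\eta)\,u=(p_k+\eta^{-1})\,b_1+\eta^{-1}v-b_k, \tag{6}$$

$b_k$ blocks this frame, and the eligible elements are $b_1$ and $v$. The next frame is either $\{a_k,b_k,v\}$, which lies under $G_1$, or $\{b_1,a_k,b_k\}$, which omits a subscript. Start a transfer.

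None of these steps lets the method terminate. An endless transfer repeats a frame and a nonbasic set, and so does a second arrival at any $G_\alpha$. Thus a repetition occurs before any group is played through twice. It remains to show that the opponent can supply the readings while postponing these decisions.

*Claim.* At each step, with frame $F$ and exiting element $f$, consider the coefficients of all vectors in terms of $F+f$ and in terms of $F+u$. Changing the undecided parameters multiplies each of them by a factor $1+O(\gamma)$, with an absolute implied constant.

By Cramer's rule, it suffices to prove this for $\det Q$, where $Q=T+e$ has four distinct members and $T$ is a triple from $F+f$ or from $F+u$. We may assume that $Q$ contains the element $v^\alpha$ of an undecided group $\alpha$. We treat each element $v$ of $Q$ as follows, writing $b_1,a_2,a_3$ for the members of its own group $\beta$.

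(a) If $b_1\notin Q$, write $v=-b_1+O(\eta)$.

(b) Suppose that $Q$ contains $b_1$ and exactly one of $a_2,a_3$. Modulo these two vectors, $v/\eta$ is $1+O(\gamma)$ times the other of $a_2,a_3$, plus $O(\eta)$.

(c) If $Q=\{b_1,a_2,a_3,v\}$, then $v=-\eta^2u$ modulo the other three vectors.

(d) Suppose that $Q$ contains $b_1$ but neither $a_2$ nor $a_3$. Then $T$ contains $b_1$ or $v$. While $\beta$ is undecided, this happens only in its steps (i) and (ii), where every possible $T$ contains $a_2$ or $a_3$. So $\beta$ is decided, and $\beta\ne\alpha$. Since $T$ meets group $\beta$, we are not in step (ii) of group $\alpha$, and therefore $e=v^\alpha$. Thus $T$ contains both $b_1$ and $v$. No transfer involves both, so we are in step (iii) of group $\beta$, and the third member of $T$ is $b_k$ or $u$. By (6), modulo the rest of $T$, $v$ is a nonzero multiple of the other of $b_k,u$. The multiplier does not depend on any undecided parameter.

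After these substitutions, the leading term is the determinant of four distinct fixed vectors, which is nonzero. Only finitely many determinants arise. For small $\eta$, the terms $O(\eta)$ therefore change each of them by a factor between $1-\gamma$ and $1+\gamma$. The only other dependence on undecided parameters is the factor $1+O(\gamma)$ in (b). This proves the claim.

At each step, the opponent displays the exact tableau of the program in which all undecided parameters equal 2. For small $\gamma$, the claim shows that this is an $\varepsilon$-reading for every program consistent with the decisions so far. Hence the whole run is a valid run on one of the sixteen programs. If the rule is memoryless, the opponent repeats the same readings and exits forever. ∎

**REMARK 3.** Proposition 4 also holds if each entry is simply rounded to $s$ significant digits, for any fixed $s$.

PROOF. Multiply each of the 29 vectors by its own factor $10^U$, with the exponents $U$ independent and uniform on $[0,1]$. Use the same factors in all sixteen programs. This does not affect which pivots are permitted. The decimal logarithm of the magnitude of each nonzero entry becomes uniform modulo 1. Hence the range allowed for that entry by the claim meets a rounding boundary with probability $O(10^s\gamma)$. The number of such ranges is bounded by an absolute constant. For small $\gamma$, some scaling therefore avoids all boundaries, and so does a nearby rational scaling. ∎

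**REMARK 4.** For rules with memory, repetition cannot be strengthened to endless cycling. Consider the sign rule that, on successive visits to a basis, takes its eligible variables in rotation. Suppose that it ran forever on a linear program. From any basis visited infinitely often, every entering choice could then be answered so as to reach another such basis. The rule of Magnanti and Orlin could be kept among these bases forever, contrary to their theorem. Thus rotation is finite on all linear programs under arbitrary ties, although by Proposition 3 it is not finite on all oriented matroid programs.

## Three Nonbasic Variables

We next show that $d=4$ is the smallest dimension in which Propositions 3 and 4 can hold. Smaller values of $d$ reduce to $d=3$ by adding variables with zero columns and zero costs.

Suppose that $v$ has just exited at the frame $\{p,q\}$, and that both $p$ and $q$ are eligible. If $v$ blocks all earlier frames, let either one enter. Otherwise select an earlier frame that $v$ does not block, and keep nonbasic an element of $\{p,q\}$ that does block it. The first entering choice is arbitrary. This rule uses only the signs of past entering columns and of the current reduced costs.

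**PROPOSITION 5.** If $d=3$, this rule is well defined and never repeats a frame or a basis of P, however ties are broken. This holds for oriented matroids as well as for real vectors.

PROOF. Consider real vectors first. We show by induction that some positive combination $z$ of the current frame $\{p,q\}$ blocks all earlier frames. Each earlier frame is then blocked by $p$ or $q$, so the rule is well defined.

Scale so that $z=p+q$, and write $v=\lambda p+\mu q-\rho u$ with $\rho>0$. Name the elements so that $p$ enters. Then $\lambda>0$, and the new frame is $\{v,q\}$. If $v$ blocks all earlier frames, take $z'=v+\delta q$ with $\delta>0$ small.

Otherwise, we claim that $\lambda>\mu$. This is clear if $q$ is not eligible, since then $\mu\le0$. If $q$ is eligible, the selected frame is blocked by $q$ and $z$ but not by $v$. The identity $v=\lambda z+(\mu-\lambda)q-\rho u$ then excludes $\mu\ge\lambda$. Consequently,

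$$z'=z-(\rho/\lambda)u=\lambda^{-1}\bigl(v+(\lambda-\mu)q\bigr)$$

is a positive combination of the new frame. It blocks $\{p,q\}$ and every frame that $z$ blocks. This completes the induction.

Thus every frame contains a blocking element for each earlier frame, and no frame recurs. A nonbasic set contains no element that blocks the frame by which it is left, so no nonbasic set recurs either.

In an oriented matroid, we adjoin each $z$ as a new element. The initial $z$ and the element $v+\delta q$ are lexicographic extensions. In the remaining case, $z'$ must lie on the two lines spanned by $\{z,u\}$ and $\{v,q\}$. Levi's enlargement lemma provides, in rank 3, an extension by a nonloop on any two given lines (Björner et al. [1999, Sections 6.3 and 7.5]). Every oriented matroid of rank 3 on at most eight elements is realizable (Goodman and Pollack [1980]). Hence, with $z'$ suitably oriented, the relations above among $p,q,v,u,z,z'$ hold with the stated signs. The conclusions about blocking follow from their orthogonality to the cocircuits of the earlier frames. ∎

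## Exiting Rules and Dual Pivot Rules

The same examples apply to rules that, like the lexicographic rule, accept any improving entering variable and choose only the exiting one. Consider

$$\text{minimize }\lambda\quad\text{subject to}\quad\sum_{e\in E}x_e\,e=\lambda u,\quad x\ge0. \tag{P*}$$

Eliminating $\lambda$ leaves $d-1$ equations, and the bases are the frames. If $f=\sum_{j\in F}c_j\,j+c_0u$, then $c_0$ is the reduced cost of $x_f$, and the numbers $c_j$ form its tableau column. Thus $f$ may enter exactly when it blocks $F$. An element $j$ may then exit exactly when $c_j>0$, that is, when $j$ is eligible in $F+f$. The two players make the same moves as before. An exiting $\varepsilon$-rule is told the entering variable and reads coefficients in terms of $F+u$, and these are covered by the claim in Proposition 4. We record the consequences as follows.

**COROLLARY.**

(i) Every exiting $\varepsilon$-rule can be made to repeat a basis on a linear program with three equations and 28 variables, by a suitable choice of entering variables and readings. If the rule is memoryless, it can be made to cycle. Remark 3 applies here as well.

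(ii) There is an oriented matroid program with three basic variables and zero right-hand side on which, from a suitable basis, one fixed entering rule pivots forever however the exiting variables are chosen.

(iii) With two equations and zero right-hand side, the rule of Proposition 5 is an exiting rule that never repeats a basis.

Finally, the dual simplex method applied to the dual program performs the same pivots on the negative transpose of the tableau. All of our results therefore hold for it, with "entering" and "exiting," and "basic" and "nonbasic," interchanged. In either method, a deterministic rule that reads only the signs of the tableaux it visits, and never repeats a basis on any linear program, must restrict both choices, as Bland's rule does.

## References

Björner, A., M. Las Vergnas, B. Sturmfels, N. White and G.M. Ziegler (1999). *Oriented Matroids*, 2nd ed. Cambridge University Press.

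Black, A.E., S. Kafer and L. Sanità (2026). Escaping degeneracy by following shadow edges. arXiv:2610.12130.

Black, A.E. and L. Xue (2026). Any proof of polynomial Hirsch must be completely incoherent. arXiv:2607.11628.

Bland, R.G. (1977a). New finite pivoting rules for the simplex method. *Math. of Oper. Research* 2, 103–107.

Bland, R.G. (1977b). A combinatorial abstraction of linear programming. *J. Combin. Theory B* 23, 33–57.

Charnes, A. (1952). Optimality and degeneracy in linear programming. *Econometrica* 20, 160–170.

Cunningham, W.H. (1976). A network simplex method. *Mathematical Programming* 11, 105–116.

Disser, Y., G. Loho, M. Maat and N. Mosis (2026). Lower bounds for ranking-based pivot rules. *STACS 2026*; arXiv:2512.16684.

Fukuda, K. (1982). *Oriented Matroid Programming*. Ph.D. thesis, University of Waterloo.

Goodman, J.E. and R. Pollack (1980). Proof of Grünbaum's conjecture on the stretchability of certain arrangements of pseudolines. *J. Combin. Theory A* 29, 385–390.

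Knauer, K. and T. Marc (2023). Corners and simpliciality in oriented matroids and partial cubes. *European J. Combin.* 112, 103714.

Kukharenko, K. and L. Sanità (2023). On the number of degenerate simplex pivots. arXiv:2311.15799.

Magnanti, T.L. and J.B. Orlin (1988). Parametric linear programming and anti-cycling pivoting rules. *Mathematical Programming* 41, 317–325.

Mandel, A. (1982). *Topology of Oriented Matroids*. Ph.D. thesis, University of Waterloo.

Stickney, A. and L. Watson (1978). Digraph models of Bard-type algorithms for the linear complementarity problem. *Math. of Oper. Research* 3, 322–333.
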